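# Dimension-Free Data-Driven Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer must rent $K$ machines before a deadline, and each period brings a vector of $M$ arbitrarily related prices. In the Data-Driven Prophet Model of Amjad, Farias, Li and Shah, adversarial vectors are split at random into $N$ historical and $T$ future ones, and the future ones arrive in adversarial order. The buyer is scored by the fraction of the $K$ lowest future prices that she obtains. Their guarantee needs $K$ to be much larger than $M$. We ask what can be achieved without this assumption.

The score of their policy can tend to zero when $K=M$ and $N=T$. We give a policy whose expected score, for every $K$ and $M$, is at least $v(N/T)-O(N^{-1/2}+T^{-1/2})$. Here $v$ is the optimal constant for choosing a *single* item from a scalar sequence; it equals $1/4$ when $N=T$ and tends to $1/e$ as $N/T$ grows. Up to an error of the same order, the policy is optimal whenever $K\le M$. A variant is optimal to the same accuracy when history is scarce, namely when $M$ divides $K$ and $KN\le 0.9MT$.

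**Keywords:** resource consumption, prophet inequality, secretary problem with a sample, batch arrivals, adversarial order

## 1. Introduction

A spot market for computing quotes many prices at once, one for each kind of machine in each data center. These prices may move together or separately. A buyer with a deadline may therefore find her best opportunities scattered over the horizon, concentrated in a single hour, or anywhere in between.

Amjad et al. (2017) model this situation with $M$ prices per period, a demand of $K$ units, $N$ periods of history and $T$ periods to go. They show that one threshold, computed from the history, captures an expected fraction of at least

$$1-\sqrt{\frac MK}-\sqrt{\frac{MT}{K(N+2)}}-\frac{(M-\frac12)T}{K(N+1)} \tag{1}$$

of the $K$ lowest prices. The bound rests on concentration, and it leaves out two natural cases.

**Wide Markets:** If $K\le M$, a single period can absorb the whole job, and (1) is negative. This is roughly the scale of the experiments in that paper. With twelve spot types, four machines of each, and 100 to 400 tasks per machine-hour, one hour has room for about 11,000 tasks. The workloads range from 1,000 to 12,000.

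**Scarce History:** The threshold is a historical price of rank about $KN/T$. All prices up to that rank may come from only about $KN/(MT)$ periods. When this number is below one, there is nothing to average.

In a wide market the buyer faces a secretary problem in which candidates have unequal sizes, can be accepted in part, and have parts of unequal quality. Is this harder than the ordinary problem with $K=M=1$? We show that, in the long-horizon limit, it is not.

### 1.1. Our Contributions

Let $\alpha=N/T$ and $\varepsilon=\sqrt{1/N+1/T}$. All constants in $O(\cdot)$ are absolute.

**A Dimension-Free Guarantee:** Our policy deals each price vector at random into $K$ lanes and runs a single-choice threshold rule in each lane. For all $K$ and $M$, it captures an expected fraction of at least $v(\alpha)-\frac32\varepsilon$ of the $K$ lowest prices, where $v(\alpha)$ is the optimal single-choice constant (Theorem 1). The same holds for the $j$ lowest prices, for every $j\le K$. In contrast, when $N=T\ge K=M$, the fixed threshold policy may capture only a fraction $O(K^{-1/2})$ (Proposition 1).

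**The Optimal Ratio in Two Regimes:** For $K\le M$, no algorithm beats $v(\alpha)+O(\varepsilon)$. For $K=kM$ with $k$ an integer and $k\alpha\le0.9$, the optimal ratio is

$$\frac{\left(1-(1+\alpha)^{-k}\right)^2}{k\alpha}\pm O(\varepsilon),$$

and a policy with $M$ lanes attains it (Theorems 2 and 3). In both regimes, perfectly correlated machines are a worst case up to $O(\varepsilon)$.

Section 2 states the model, and Section 3 shows how the fixed threshold policy fails. Section 4 presents our policy and results. The guarantees are proved in Section 5 and the upper bounds in the Appendix. Section 6 lists open questions.

### 1.2. Summary of Related Work

**Choosing the Best Item:** For $M=1$, the model coincides with the adversarial-order model with a sample of Kaplan et al. (2020). Correa et al. (2020) solved the single-choice best-item problem when each item is sampled independently. The constant $v$, and the rule that we run inside each lane in Theorem 1, are theirs. Nuti and Vondrák (2023) obtained the constant $1/4$ with one sample from each of several independent distributions. Our contribution is that the constant $v$ survives any number of choices and arbitrary vector arrivals.

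**Maximizing Value:** Most sample-based prophet inequalities compare expected total values. With one sample per distribution, Azar et al. (2014) obtained $1-O(K^{-1/2})$ for $K$ choices, and Rubinstein et al. (2020) obtained the optimal $1/2$ for one. The constant $1/2$ has since been extended to matroids (see Abdi et al. (2026)), fractional knapsack (Chawla and Dang (2026)) and XOS buyers (Cristi and Zhang (2026)). These results share our theme that a rich problem can be as easy as its single-choice case. A value ratio does not by itself control which items are chosen, however. Even for one choice, the optimal constants for the two objectives differ.

**Methodology:** Splitting a selection problem into single-choice problems is a standard device (e.g. Babaioff et al. (2009)), and it usually costs a constant factor. To show that it costs nothing here, we combine a product inequality with an exchange argument in the style of Chen (1975). Our upper bounds follow the "last zero" construction of Correa et al. (2020) and the Ramsey argument of Moran et al. (1985). Theorem 3(a) is a quantitative adaptation of the bound of Correa et al., and Theorem 3(b) extends it to several choices.

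## 2. Problem Formulation

Fix integers $N\ge1$, $T\ge2$, $M\ge1$ and $1\le K\le MT$.

**Definition 1** (Data-Driven Prophet Model; Amjad et al. (2017)).

1. *An adversary chooses $N+T$ vectors of $M$ prices each.*
2. *A uniformly random set of $N$ vectors is given to the buyer as history.*
3. *The other $T$ vectors, called future vectors, arrive in an order chosen by the adversary.*
4. *When a vector arrives, the buyer irrevocably purchases any subset of its entries. She must purchase exactly $K$ entries in all.*

As in that paper, ties are broken at random by the algorithm, so we may treat prices as distinct when proving guarantees. For $j\le K$, let $Z_j$ be the fraction of the $j$ lowest future prices that are purchased. The *performance ratio* is $Z=Z_K$. We write $\mathrm{ONLINE}(K,M,N,T)$ for the supremum, over randomized online algorithms, of the worst-case value of $\mathsf E[Z]$.

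Throughout,

$$n=N+T,\qquad p=\frac Nn=\frac{\alpha}{1+\alpha},\qquad q=\frac Tn=\frac1{1+\alpha}.$$

The two constants in our results are

$$v(\alpha)=\max_{r\in\{1,2,\dots\}} r\,q\,p^r,\qquad u_k(\alpha)=\frac{(1-q^k)^2}{k\alpha}.$$

Comparing consecutive terms shows that the maximum is attained at $r=\lfloor 1/q\rfloor=\lfloor1+\alpha\rfloor$.

## 3. Limits of the Fixed Threshold Policy

The fixed threshold policy of Amjad et al. pools the historical prices. Its threshold is the price of rank $K(N+1)/T$ from the bottom, with the rank rounded at random. It buys prices below the threshold until demand is met, and buys other prices only when the deadline forces it to.

A single unusually cheap period defeats this policy, whichever side of the split that period falls on.

**Proposition 1.** *If $N=T\ge K=M$, there is an instance on which the fixed threshold policy has $\mathsf E[Z]\le 2/K+1/\sqrt K$.*

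*Proof.* One vector, the *sale*, has $K$ very low prices. Every other vector has one moderate price and $K-1$ high prices. If the sale is a future vector, it arrives last. The threshold has rank $K$ or $K+1$, and forced purchases occur only in the last period.

Suppose the sale is historical. Then the $K$ lowest future prices are moderate, and the threshold is at most the lowest of the $T-1$ historical moderate prices. In expectation, at most one future moderate price lies below it. The last period supplies at most one more, so the conditional expectation of $Z$ is at most $2/K$.

Suppose the sale is in the future. Let $Y$ count the future moderate prices below the $K$th lowest historical one. These arrive before the sale, so $Z\le (K-Y)^+/K$. By Lemma 1 of Amjad et al. (2017), $Y$ is beta-binomial with $T-1$ trials and parameters $(K,T+1-K)$. Its mean is $K(T-1)/(T+1)\ge K-2$, and its variance is at most $2K$. Hence $\mathsf E[(K-Y)^+]\le 2+\frac12\sqrt{2K}$. ∎

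## 4. The Lane Threshold Policy

**The Lanes:** The demand is divided among $L$ lanes, each responsible for $k=K/L$ units. We require that $k$ be an integer and that $L\ge\min\{K,M\}$. To *deal* a vector, take its $L$ lowest entries, padding with $+\infty$ if $M<L$, and assign them to the lanes by a uniformly random bijection. Different vectors are dealt independently.

**The Thresholds:** Each lane computes its own threshold from the historical prices dealt to it. All lanes use the same rank $r\le N$.

> **Lane Threshold Policy with parameters $(k,r)$**
>
> 1. Deal every historical vector. The threshold of a lane is the $r$th lowest price it receives.
> 2. For $t=1,\dots,T$:
>
>    (a) Deal the arriving vector. A lane requests its price if that price is strictly below its threshold and the lane has made fewer than $k$ requests.
>
>    (b) Purchase all requested prices.
>
>    (c) If more than $(T-t)M$ units of demand remain, purchase further entries of the current vector until exactly $(T-t)M$ remain.

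The lanes make at most $K$ requests. Once step (c) has been used, every later price is purchased. Thus every request is honored and exactly $K$ prices are purchased.

### 4.1. Performance of the Lane Threshold Policy

Both guarantees below hold even if the adversary sees all the deals before choosing the order.

**Theorem 1.** *For all $K$ and $M$, the lane threshold policy with $k=1$ and $r=\lfloor1+\alpha\rfloor$ satisfies*

$$\mathsf E[Z_j]\ \ge\ v(\alpha)-\tfrac32\,\varepsilon\qquad\text{for every } j\le K.$$

We make three comments.

1. **Dimension:** Neither term depends on $K$ or $M$. On the instances of Proposition 1, the guarantee tends to $1/4$.

2. **The Prophet Model:** If the vectors are drawn independently from a known distribution and then reordered, the buyer can simulate as much history as she likes. The guarantee then comes arbitrarily close to $1/e-3/(2\sqrt T)$.

3. **Why a Lane-by-Lane Argument Falls Short:** The single-choice result says that a lane obtains its own lowest future price with probability about $v(\alpha)$. That price need not be among the $K$ lowest overall. If the $K$ lowest lie in different vectors, about $K/e$ lanes receive none of them. Other lanes receive several, and can succeed without obtaining their own lowest price. The proof shows that the second effect always pays for the first.

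When history is scarce, we use fewer lanes and let each take several prices.

**Theorem 2.** *Let $K=kM$ for an integer $k\ge1$. The lane threshold policy with parameters $(k,1)$ satisfies*

$$\mathsf E[Z_j]\ \ge\ u_k(\alpha)-\left(k\alpha+\tfrac12\right)\varepsilon\qquad\text{for every } j\le K.$$

### 4.2. Upper Bound

The next result applies to all randomized algorithms, including those that use the numerical values of prices.

**Theorem 3.**

*a. If $K\le M$, then $\mathrm{ONLINE}(K,M,N,T)\le v(\alpha)+9/\sqrt T$.*

*b. If $K=kM$ for an integer $k$ with $k\alpha\le0.9$, and $N\ge3600$, then $\mathrm{ONLINE}(K,M,N,T)\le u_k(\alpha)+7/\sqrt N$.*

Together, the three theorems give

$$\mathrm{ONLINE}(K,M,N,T)=\begin{cases}v(\alpha)\pm O(\varepsilon)&\text{if }K\le M,\\[2pt] u_k(\alpha)\pm O(\varepsilon)&\text{if }k=K/M\text{ is an integer and }k\alpha\le0.9.\end{cases}$$

For example, suppose that $N$ and the integer $K/M$ tend to infinity while $KN/(MT)\to\lambda\in(0,0.9)$. Then the optimal ratio tends to $(1-e^{-\lambda})^2/\lambda$, however $M$ behaves.

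## 5. Proofs of Theorems 1 and 2

We first reduce to one lane and an independent split. We then analyze that lane for each of the two choices of parameters.

### 5.1. One Lane and an Independent Split

Fix $j\le K$ and put $\theta=j/L$, so that $0<\theta\le k$. Replace each vector by the $L$ entries that are dealt. Since $L\ge\min\{K,M\}$, this does not change the $j$ lowest future prices. For the analysis, give the padding entries distinct finite values above all real prices.

Call these $n$ vectors *original*. Append *auxiliary* vectors $n+1,n+2,\dots$, each with $L$ distinct prices that exceed all prices in earlier vectors. Let the future set $A$ contain each vector independently with probability $q$, and call the others historical. Both classes are infinite almost surely.

Fix a lane and let $\xi_i$ be the price that vector $i$ deals to it. The $\xi_i$ are independent of one another and of $A$. Define

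$$\mu_i(x)=\mathsf P(\xi_i\le x),\qquad F_A(x)=\sum_{i\in A}\mu_i(x).$$

Let $c(A)$ be the $j$th lowest price in the vectors of $A$, so that $F_A(c(A))=\theta$. A future price is *good* if it is at most $c(A)$, and *bad* otherwise. Removing a vector from $A$ can only raise $c(A)$. This gives a fact that we use repeatedly:

> (∗) Moving a vector from the future to the history leaves all good prices in other vectors good.

Let $\gamma_r$ be the $r$th lowest historical $\xi_i$, with $\gamma_0=-\infty$. The *candidates* are the future $\xi_i$ below $\gamma_r$. If $G$ candidates are good and $B$ are bad, then in any order the lane requests at least

$$\Pi=\min\{G,(k-B)^+\}$$

good prices. Given $A$ and the historical deals, the future $\xi_i$ retain their independent laws. Therefore

$$\mathsf E[G]=\mathsf E\big[\min\{F_A(\gamma_r),\theta\}\big],\qquad\text{and}\qquad \mathsf E[G\mid A]\le\theta. \tag{2}$$

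**Lemma 1.** *In the model of Definition 1, the policy with parameters $(k,r)$ satisfies*

$$\mathsf E[Z_j]\ \ge\ \frac{\mathsf E[\Pi]}{\theta}-\Big(kp+\frac{rq}2\Big)\varepsilon,$$

*where $\mathsf E[\Pi]$ is computed under the independent split.*

*Proof.* Let $f(m)$ be the conditional expectation of $\Pi/\theta$ given that exactly $m$ original vectors are in the future. By (2), $f(m)\le1$.

When $m=T$, the original vectors are split as in Definition 1, and the auxiliary vectors affect neither the threshold nor $c(A)$. Padding entries are bad, so the fact that the actual policy skips them can only help. Summing over the $L$ lanes gives $\mathsf E[Z_j]\ge f(T)$.

We compare $f(T)$ with $f(m)$. Let $A'$ be a future set conditioned to contain $m$ original vectors, and mark its associated quantities with primes.

*Case $m>T$.* Form $A$ by moving $m-T$ uniformly chosen original vectors from $A'$ to the history. Each is moved with probability at most $(m-T)/T$. If no candidate is moved, the threshold and the candidates are unchanged, and $\Pi\ge\Pi'$ by (∗). So the expected loss is at most $\mathsf E[\Pi'(G'+B')]\,(m-T)/T$.

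If $\Pi'>0$, then $B'\le k-1$. Since $\Pi'\le\min\{k,G'\}$, it follows that $\Pi'(G'+B')\le(2k-1)G'$. Hence

$$f(T)\ge f(m)-(2k-1)\frac{m-T}{T}.$$

*Case $m<T$.* Form $A$ by moving $T-m$ uniformly chosen original vectors from the history to the future. Given $A'$ and the deals, the probability of moving one of the $r$ lowest historical $\xi_i$ is at most $r(T-m)/N$. If none of them is moved, the threshold and the candidates are unchanged. In that event, $\Pi'-\Pi$ is at most the number of $i\in A'$ with $c(A)<\xi_i\le c(A')$.

Given $A$ and $A'$, this number has mean $\theta-F_{A'}(c(A))=F_{A\setminus A'}(c(A))$. Given $A$, the set $A\setminus A'$ is a uniform subset of size $T-m$ of its $T$ original vectors. So the overall mean is at most $\theta(T-m)/T$. Using $f(m)\le1$, we get

$$f(T)\ge f(m)-\Big(\frac rN+\frac1T\Big)(T-m).$$

Finally, average over $m\sim\mathrm{Bin}(n,q)$. Its mean is $T$ and its standard deviation is $\sigma=\sqrt{NT/n}=1/\varepsilon$. Both $\mathsf E[(m-T)^+]$ and $\mathsf E[(T-m)^+]$ are at most $\sigma/2$. The total loss is therefore at most $\sigma\big(k/T+r/(2N)\big)=(kp+rq/2)\varepsilon$. ∎

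### 5.2. Proof of Theorem 1

Here $k=1$, so $\theta\le1$. We need one deterministic inequality. In its application, $w_i$ is the probability that vector $i$ supplies a candidate, and $a_i$ is the probability that it supplies a good candidate.

**Lemma 2.** *Let $0<\theta\le1$, and let $0\le a_i\le w_i\le1$ for finitely many $i$. Put $F=\sum_i w_i$, and suppose that $\sum_i a_i=\min\{F,\theta\}$. Then*

$$\prod_i(1-w_i+a_i)+(\theta-F)^+\ \ge\ (1+\theta)\prod_i(1-w_i)+\sum_i w_i(\theta-F+w_i)^+. \tag{3}$$

*Proof.* For an empty family, both sides equal $1+\theta$. Otherwise let $w_1$ be the largest weight and put $S=F-w_1$.

Suppose $S\ge\theta$. Then all the positive parts in (3) vanish, and $\sum_i a_i=\theta$. The claim follows from $1-w_i+a_i\ge(1-w_i)(1+a_i)$ and $\prod_i(1+a_i)\ge1+\theta$.

Suppose $S<\theta$. The left side of (3) is at least

$$1-\sum_i(w_i-a_i)+(\theta-F)^+=1+\theta-F.$$

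To bound the right side, put $Q=\sum_{2\le i<l}w_iw_l$. Bonferroni's inequality gives $\prod_{i\ge2}(1-w_i)\le1-S+Q$. For $i\ge2$, the number $x_i=\theta-S+w_i$ lies in $[0,1]$, so

$$(\theta-F+w_i)^+=(x_i-w_1)^+\le(1-w_1)x_i.$$

Also $\sum_{i\ge2}w_ix_i=\theta S-2Q$. The right side of (3) is therefore at most

$$\begin{aligned}
&(1-w_1)\big[(1+\theta)(1-S+Q)+\theta S-2Q\big]+w_1(\theta-S)\\
&\qquad=(1-w_1)\big[1+\theta-S-(1-\theta)Q\big]+w_1(\theta-S)\\
&\qquad\le 1+\theta-F.
\end{aligned}$$

This proves (3). ∎

We now study all ranks together under the independent split. Let $E_r$ be the event that at least one future $\xi_i$ lies below $\gamma_r$ and that all such prices are good. Put

$$s_r=\mathsf P(E_r),\qquad y_r=\mathsf E\big[(\theta-F_A(\gamma_r))^+\big].$$

Then $s_0=0$ and $y_0=\theta$, and the policy with rank $r$ has $\mathsf E[\Pi]=s_r$.

The numbers $y_r$ depend on the instance. The next lemma bounds $s_r$ in two ways, arranged so that only one of these numbers remains when the bounds are combined.

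**Lemma 3.** *Under the independent split,*

$$s_r\ge p\,(s_{r-1}+y_{r-1}-y_r)\qquad(r\ge1), \tag{4}$$

$$s_r\ge\theta p^r-y_r+\frac{rq}{p}\,y_{r+1}\qquad(r\ge0). \tag{5}$$

*Proof of (4).* List the vectors in increasing order of their dealt prices. Let $D_i$ be the event that, among the first $i$ vectors in the list, exactly $r-1$ are historical, at least one is in the future, and all the future ones deal good prices. Then $E_r$ is the disjoint union over $i\ge1$ of the events

$$D_i\cap\{\text{the }(i+1)\text{st vector is historical}\}.$$

Condition on the deals and on the side of every vector except the $(i+1)$st. By (∗), moving that vector to the history preserves $D_i$. Hence the displayed event has probability at least $p\,\mathsf P(D_i)$, and

$$s_r\ge p\sum_i\mathsf P(D_i).$$

Split each $D_i$ according to the side of the $i$th vector. The parts in which it is historical partition $E_{r-1}$, and contribute $s_{r-1}$. The parts in which it is in the future count the good dealt prices between $\gamma_{r-1}$ and $\gamma_r$. By (2), they contribute $(\theta-y_r)-(\theta-y_{r-1})$. This proves (4).

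*Proof of (5).* For $r=0$ both sides vanish, so let $r\ge1$. Condition on $A$ and the historical deals. For $i\in A$, put

$$w_i=\mu_i(\gamma_r),\qquad a_i=\mu_i(\min\{\gamma_r,c(A)\}).$$

Only finitely many of these are nonzero, and they satisfy the hypotheses of Lemma 2. The conditional probability of $E_r$ is the probability of no bad candidate minus the probability of no candidate:

$$\prod_{i\in A}(1-w_i+a_i)-\prod_{i\in A}(1-w_i).$$

There is no candidate exactly when the $r$ lowest dealt prices are all historical. So the second product has expectation $p^r$, and Lemma 2 yields

$$s_r\ge\theta p^r-y_r+\mathsf E\sum_{i\in A}\mu_i(\gamma_r)\big(\theta-F_{A\setminus\{i\}}(\gamma_r)\big)^+. \tag{6}$$

We evaluate the last term by moving vector $i$ to the history. Let $\gamma^{(i)}$ be the $r$th lowest historical dealt price among vectors other than $i$, and put

$$W_i=\mathbb 1(\xi_i<\gamma^{(i)})\,\big(\theta-F_{A\setminus\{i\}}(\gamma^{(i)})\big)^+.$$

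This variable is independent of the side of vector $i$. The last term of (6) therefore equals

$$q\sum_i\mathsf E[W_i]=\frac qp\,\mathsf E\sum_{i\notin A}W_i.$$

For historical $i$, the inequality $\xi_i<\gamma^{(i)}$ holds exactly when $\xi_i$ is one of the $r$ lowest historical dealt prices. In that case $\gamma^{(i)}=\gamma_{r+1}$. Thus $\sum_{i\notin A}W_i=r\,(\theta-F_A(\gamma_{r+1}))^+$, which proves (5). ∎

Substituting (5), with $r-1$ in place of $r$, into (4) gives

$$s_r\ \ge\ p\Big(\theta p^{r-1}+\frac{(r-1)q}{p}\,y_r-y_r\Big)=\theta p^r-(1-rq)\,y_r.$$

With $w_i$ as above and $F=\sum_i w_i$, we have $(\theta-F)^+\le\theta(1-F)^+\le\theta\prod_i(1-w_i)$. Taking expectations gives $y_r\le\theta p^r$. For $r=\lfloor1/q\rfloor$ the coefficient $1-rq$ is nonnegative, and so

$$s_r\ \ge\ \theta\,r\,q\,p^r=\theta\,v(\alpha).$$

Theorem 1 follows from Lemma 1, since $p+rq/2\le3/2$. ∎

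### 5.3. Proof of Theorem 2

Now $r=1$ and $k$ is arbitrary. Again list the vectors in increasing order of their dealt prices. The candidates come from the first $Y$ vectors, where $\mathsf P(Y\ge i)=q^i$. Moreover, $\Pi$ is the number of good prices among the $k$ highest candidates, or among all candidates if $Y<k$.

Let $D_i$ be the event that the first $i$ vectors are in the future and deal good prices. Let $C_i$ be the event that at least one of the next $k$ vectors is historical. Then

$$\Pi=\sum_{i\ge1}\mathbb 1(D_i\cap C_i).$$

Condition on the deals and on the sides of the first $i$ vectors. Both events then depend on finitely many independent sides. Both are preserved when a later vector moves to the history; for $D_i$ this is (∗). By the inequality of Harris (1960), two increasing events of independent Bernoulli variables are nonnegatively correlated. Hence

$$\mathsf E[\Pi]\ge(1-q^k)\sum_i\mathsf P(D_i)=(1-q^k)\,\mathsf E[G].$$

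Given $A$ and the historical deals, $Y$ has mean $F_A(\gamma_1)$. By (2), the bound $\theta\le k$, and Jensen's inequality,

$$\mathsf E[G]\ge\frac\theta k\,\mathsf E\big[\min\{F_A(\gamma_1),k\}\big]\ge\frac\theta k\,\mathsf E\big[\min\{Y,k\}\big]=\frac\theta k\cdot\frac{1-q^k}{\alpha}.$$

Thus $\mathsf E[\Pi]\ge\theta\,u_k(\alpha)$. Lemma 1 completes the proof, since $kp+q/2\le k\alpha+1/2$. ∎

## 6. Conclusion

In the Data-Driven Prophet Model, no combination of demand and market width is harder than a single choice from a scalar sequence, up to an additive $O(\varepsilon)$. The policy that shows this needs only a random deal and one order statistic per lane. The same construction determines the optimal ratio when $K\le M$, and when $M$ divides $K$ and $KN\le0.9MT$.

Two questions remain open.

1. **Other ranges:** For every integer $k$ and every $\alpha$, does $\mathrm{ONLINE}(kM,M,N,T)$ have the same long-horizon limit as $\mathrm{ONLINE}(k,1,N,T)$? We have proved this only for $k=1$ and for $k\alpha\le0.9$.

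2. **A single bid:** Proposition 1 concerns one particular threshold. It does not rule out attaining $v(\alpha)$ with a single, suitably randomized bid for all machines.

## A. Proof of Theorem 3

Put $k=1$ in part (a). In both parts, $K/k$ is an integer no larger than $M$. Fix an algorithm, a number $\eta>0$, and a number $\delta\in(0,1/2]$ to be chosen later.

**The Instances:** A *cheap vector of index $z$*, for a positive integer $z$, has its first $K/k$ entries equal to $1/z$ and any others equal to $2$. An instance has $\ell\le n$ cheap vectors with distinct indices. Its remaining vectors have all entries equal to $2$.

The history is presented in sorted order. The future cheap vectors arrive first, in increasing order of index. If there are at least $k$ of them, the $K$ lowest future prices are the cheap entries of the last $k$.

List the cheap vectors by increasing index, and write $\mathsf H$ for a historical one and $\mathsf F$ for a future one. This gives a word $\omega$. When a cheap vector arrives, the *visible word* is $\omega$ with all later letters $\mathsf F$ deleted.

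**Removing Numerical Information:** Let $x\in[0,1]$ be the expected fraction of the arriving vector's cheap entries that the algorithm purchases. The expectation is over the algorithm's own randomness, so $x$ is determined by the visible word and the set of visible indices.

There are finitely many possible visible words. Apply the infinite Ramsey theorem to each in turn, coloring sets of indices by $\lfloor x/\eta\rfloor$. This yields an infinite set of indices on which $\hat x=\eta\lfloor x/\eta\rfloor$ depends only on the visible word. The adversary uses indices from this set.

Every word with at most $N$ letters $\mathsf H$ and at most $T$ letters $\mathsf F$ can occur, so the values $\hat x$ along it sum to at most $k$. Set $\hat x=0$ on visible words that exceed either limit. The sum is then at most $k$ along every finite word.

Let $\Phi(\omega)\in[0,1]$ be $1/k$ times the sum of $\hat x$ over the last $k$ letters $\mathsf F$, or over all of them if there are fewer. Then

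$$\mathsf E[Z\mid\omega]\le\eta+\max\big\{\Phi(\omega),\ \mathbb 1(\omega\text{ has fewer than }k\text{ letters }\mathsf F)\big\}.$$

**A Memoryless Word:** Draw $\ell$ with $\mathsf P(\ell=i)=\delta(1-\delta)^i$ for $i\ge0$, and use $\min\{\ell,n\}$ cheap vectors. Compare $\omega$ with a word $\omega'$ of $\ell$ independent letters, each equal to $\mathsf F$ with probability $q$.

For $\ell\le n$ draws from a two-color urn of $n$ balls, sampling with and without replacement differ by at most $4\ell/n$ in total variation (Diaconis and Freedman (1980)). For $\ell>n$ this bound exceeds one. So the laws of $\omega$ and $\omega'$ differ by at most $4\mathsf E[\ell]/n\le4/(\delta n)$.

Put $\bar q=(1-\delta)q$ and $\bar p=1-\bar q$. Ignoring letters $\mathsf H$, the word $\omega'$ ends before its next $\mathsf F$ with probability $\delta/(\delta+\bar q)\le\delta/q$. It therefore has fewer than $k$ letters $\mathsf F$ with probability at most $k\delta/q$. Hence

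$$\mathsf E[Z]\le\mathsf E[\Phi(\omega')]+\frac4{\delta n}+\frac{k\delta}q+\eta. \tag{7}$$

Condition on the number $h$ of letters $\mathsf H$, and write

$$\omega'=\mathsf F^{R_h}\,\mathsf H\,\mathsf F^{R_{h-1}}\,\mathsf H\cdots\mathsf H\,\mathsf F^{R_0}.$$

The probability of this word is proportional to $\bar q^{\,R_0+\dots+R_h}$. So the run lengths are independent, with $\mathsf P(R_c\ge i)=\bar q^{\,i}$.

By memorylessness, an arriving $\mathsf F$ in run $c$ is among the last $k$ with conditional probability

$$g_c=\mathsf P(R_0+\dots+R_c\le k-1).$$

Thus $k\,\mathsf E[\Phi(\omega')]$ is the expected reward of a player who reads the word from left to right, spends a total of at most $k$, and earns $g_c\hat x$ by spending $\hat x\le1$ on an $\mathsf F$ in run $c$.

**Part (a):** Here $g_c=\bar p^{\,c+1}$. Let $r=\lfloor1/\bar q\rfloor$, $b_i=i\,\bar q\,\bar p^{\,i}$, and $U_c=b_{\min\{c+1,r\}}$ for $c\ge-1$. We have $g_c\ge U_c$ for $0\le c<r$, and $g_c\le U_c$ for $c\ge r$. In both cases, substitution gives

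$$U_c=\bar q\max\{g_c,U_c\}+\bar p\,U_{c-1}.$$

In run $c$, another $\mathsf F$ arrives with probability $\bar q$. Otherwise $c$ decreases by one, and the word ends when $c=-1$. It follows that the reward so far, plus $U_c$ times the unspent budget, is a nonnegative supermartingale. Hence $\mathsf E[\Phi(\omega')]\le\max_c U_c=b_r$.

Since $\bar p=p+\delta q$ and $rq\le1/(1-\delta)\le2$,

$$b_r\le rq\,(p^r+r\delta q)\le v(\alpha)+4\delta.$$

The claim is trivial for $T<4$. Otherwise take $\delta=\sqrt T/n\le1/\sqrt T\le1/2$. Then (7) gives $\mathsf E[Z]\le v(\alpha)+9/\sqrt T+\eta$. Since $\eta$ is arbitrary, part (a) follows.

**Part (b):** Take $\delta=p/\sqrt N$, and put $\bar\alpha=\bar p/\bar q$. Then

$$1\le\frac{\bar\alpha}{\alpha}=1+\frac{1}{(1-\delta)\sqrt N}\le1+\frac2{\sqrt N}.$$

Since $k\alpha\le0.9$ and $N\ge3600$, we have $k\bar\alpha\le0.93$.

We show that spending before the last run does not pay. Direct calculation gives $g_0=1-\bar q^{\,k}$ and $g_1=1-\bar q^{\,k}(1+k\bar p)$. We claim that $g_1\le\bar q^{\,k}g_0$, or equivalently

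$$\frac{(1-\bar q^{\,k})^2}{k\,\bar p\,\bar q^{\,k}}\le1. \tag{8}$$

Write $\bar q=e^{-s}$, so that $ks\le k\bar\alpha\le0.93$. Then $(1-\bar q^{\,k})^2/\bar q^{\,k}=4\sinh^2(ks/2)$, and $\bar p\,\bar\alpha=4\sinh^2(s/2)\ge s^2$. The left side of (8) is therefore at most

$$k\bar\alpha\left(\frac{\sinh(ks/2)}{ks/2}\right)^2\le0.93\left(\frac{\sinh 0.465}{0.465}\right)^2<0.93\,(1.0365)^2<1.$$

Let $X$ be the amount spent before the last run; it is independent of $R_0$. Since $g_c\le g_1$ for $c\ge1$, the expected reward given $X=x$ is at most

$$g_1x+g_0\,\mathsf E[\min\{R_0,k-x\}].$$

The function $y\mapsto\mathsf E[\min\{R_0,y\}]$ has slope at least $\bar q^{\,k}$ on $[0,k]$. By (8), the displayed expression is largest at $x=0$, where it equals $k\,u_k(\bar\alpha)$. Hence $\mathsf E[\Phi(\omega')]\le u_k(\bar\alpha)$.

The function $a\mapsto1-(1+a)^{-k}$ is concave and vanishes at zero. Together with $u_k\le1$, this gives

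$$u_k(\bar\alpha)\le\frac{\bar\alpha}{\alpha}\,u_k(\alpha)\le u_k(\alpha)+\frac2{\sqrt N}.$$

Finally, $4/(\delta n)=4/\sqrt N$ and $k\delta/q=k\alpha/\sqrt N\le1/\sqrt N$. Substituting into (7) and letting $\eta\to0$ proves part (b). ∎

## References

Abdi, H., K. Banihashem, M. Hajiaghayi, Z. Huang, D. Mittal, S. Singla. 2026. As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869.

Amjad, M. J., V. F. Farias, A. A. Li, D. Shah. 2017. Optimal resource consumption with an application to cloud computing via data-driven prophet inequalities. Manuscript.

Azar, P. D., R. Kleinberg, S. M. Weinberg. 2014. Prophet inequalities with limited information. *Proceedings of SODA*, 1358–1377.

Babaioff, M., M. Dinitz, A. Gupta, N. Immorlica, K. Talwar. 2009. Secretary problems: Weights and discounts. *Proceedings of SODA*.

Chawla, S., T. Dang. 2026. Single-sample prophet inequalities: A combinatorial to single-item reduction. arXiv:2610.03660.

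Chen, L. H. Y. 1975. Poisson approximation for dependent trials. *Annals of Probability* **3**(3) 534–545.

Correa, J., A. Cristi, L. Feuilloley, T. Oosterwijk, A. Tsigonias-Dimitriadis. 2020. The secretary problem with independent sampling. arXiv:2011.07869.

Cristi, A., J. Zhang. 2026. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511.

Diaconis, P., D. Freedman. 1980. Finite exchangeable sequences. *Annals of Probability* **8**(4) 745–764.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56** 13–20.

Kaplan, H., D. Naori, D. Raz. 2020. Competitive analysis with a sample and the secretary problem. *Proceedings of SODA*. arXiv:1907.05350.

Moran, S., M. Snir, U. Manber. 1985. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* **32**(4) 938–949.

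Nuti, P., J. Vondrák. 2023. Secretary problems: The power of a single sample. *Proceedings of SODA*.

Rubinstein, A., J. Z. Wang, S. M. Weinberg. 2020. Optimal single-choice prophet inequalities from samples. *Proceedings of ITCS*.
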